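# How wireless queues jam under motion: the saturation rule for heterogeneous Poisson networks with isotropic mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an infinite Poisson network of moving wireless links. Each link has a queue and interferes only while that queue is non-empty. Links belong to finitely many classes, which may differ in traffic, power, link length, rate function and motion. Arrivals and fading are independent across slots, and interference-free service has an exponential moment. Each motion is a constant, possibly zero, drift in a uniform direction plus an isotropic process with stationary, ergodic and integrable increments. It is assumed to escape at some polynomial rate.

Let $\sigma_k$ be the service rate of class $k$ when that class is saturated. In the network started empty, class $k$ is shown to be stable if its arrival rate $\lambda_k$ is below $\sigma_k$. If $\lambda_k>\sigma_k$, every queue of the class grows at rate $\lambda_k-\sigma_k$. The case of equality is left open. For one class, $\sigma_k$ is the full-buffer rate at every finite non-zero speed, as conjectured by Ramesan and Baccelli. An example shows that the rule fails in the infinite mobility limit, by an arbitrarily large factor. The proof constructs a nested hierarchy of growing congested regions.

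**Index Terms:** Interacting queues, mobility, stability region, stochastic geometry, metastability, nucleation

## I. Introduction

In vehicular, drone and device-to-device networks, transmitters carry their buffers with them. A backlogged transmitter slows the links that it passes, which then stay backlogged for longer and slow others in turn. The first question about such a network is how much traffic it can carry.

Ramesan and Baccelli [1] answered this question for one queue among moving interferers that always transmit. They singled out the network in which all interferers are queues as the real goal. From simulations, they conjectured that a homogeneous network with any non-zero mobility is stable exactly when the arrival rate is below the full-buffer service rate. They described heterogeneous networks as substantially harder.

That the full-buffer rate can be carried follows from monotonicity. The difficulty is to show that no more can be carried. A network that starts empty has little interference, and might settle in a regime where most links are idle. Under infinite mobility this does happen. We show that, for a broad family of finite-speed motions, rare local congestion always destroys such a regime.

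### A. Related Work

For finitely many queues, stability conditions obtained by saturating some of the queues are classical [2]–[4]; see [5] for the saturation rule in monotone separable networks. Necessity is usually proved by noting that the real and saturated systems agree until a queue empties. In an infinite network started empty they typically disagree at once, so this argument is unavailable.

For Poisson networks, conditions of this type were given under infinite mobility for one or two classes in [6], and for several classes in [7]. Static networks were studied in [8], where the necessary and the sufficient conditions differ. A related model on the grid is analyzed in [9], which proves instability only in dimension one. The wireless saturation results of [10] concern compact domains.

Metastability has been studied through mean-field models for ALOHA [11], uplink random access [12] and networks of mobile servers [13]. The last of these works suggests that critical regions of long queues should form.

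Our use of growing droplets, and of an induction in which one droplet grows with the help of others, is inspired by bootstrap percolation [14], [15]. The spread of a state through moving Poisson particles goes back to Kesten and Sidoravicius [16]. We also use Loynes' construction [17], Wu's concentration inequality [18] and Rado's centerpoint theorem [19].

### B. Contributions

We answer two questions, under the assumptions of Section II.

The first is when a class is stable. We prove that its threshold is the saturated rate $\sigma_k$, leaving only $\lambda_k=\sigma_k$ undecided (Theorems III.4 and V.4). For one class this gives the threshold conjectured in [1], for all three mobility models considered there (Corollary V.4.1). For several classes it identifies, outside boundary cases, which classes are unstable and how fast their queues grow (Corollary V.4.2). The motion need not be Markov or have a scaling limit.

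The second is whether infinite mobility predicts this threshold for a network started empty. Proposition VI.1 shows by example that it does not.

Section II presents the model and Section III proves stability. Section IV reduces instability to the existence of a self-sustaining droplet, and Section V constructs such droplets. Section VI treats infinite mobility.

## II. Model

There are finitely many classes. At time $0$, the transmitters of class $k$ form a Poisson process of intensity $\Lambda_k>0$ on $\mathbb R^2$, independently across classes. Transmitter $i$ of class $k$ is located at
$$X_i(t)=X_i(0)+\xi_i(t),\qquad \xi_i(t)=v_k t(\cos\Theta_i,\sin\Theta_i)+\zeta_i(t),\qquad t\in\mathbb R .$$
Here $v_k\ge0$, $\Theta_i$ is uniform on $[0,2\pi)$, and $\zeta_i$ is a càdlàg process with $\zeta_i(0)=0$ whose law depends on the class. All these variables are independent. We assume the following for each class.

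- **(M1)** The law of $\zeta$ is rotation invariant. It is stationary and ergodic under $\zeta\mapsto\zeta(1+\cdot)-\zeta(1)$, and $\mathbb E|\zeta(1)|<\infty$.
- **(M2)** For some $a\in(0,1)$, $\mathbb P(|\xi(n)|\le n^a)\le Cn^{-a}$ for all $n\ge1$.

We take the same $a$ for all classes, and $C$ denotes a constant that may change from line to line.

The *random direction* model is the case $v_k>0$, $\zeta=0$. *Brownian motion* and the *random waypoint* model of [1] have $v_k=0$. In the latter, the turning times are given a random phase that makes the slot increments stationary and ergodic, and (M2) follows from the Berry–Esseen theorem. Fractional Brownian motions and isotropic stable flights of index above one also qualify.

The *trajectory* $\omega$ of a link consists of its class, heading and path. Trajectories form a Poisson process $\Pi$. Its intensity $\nu$ is invariant under translations, rotations and integer time shifts. Put
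$$\mathcal E_K(x,n)=\{\omega:|\omega(n)-x|\le K\}.$$
Conditioning on $|\xi(n)|$ and using isotropy gives, for $L\ge1$, integers $n\neq0$ and unit vectors $\mathbf e$,
$$\sup_y\mathbb P(|\xi(n)-y|\le L)+\mathbb P(|\mathbf e\cdot\xi(n)|\le L)\le CL|n|^{-a}.\tag{1}$$
It follows that
$$\nu\big(\mathcal E_K(x,m)\cap\mathcal E_K(x',m')\big)\le C_K(1+|m-m'|)^{-a}.\tag{2}$$
By Markov's inequality, with the maximum taken over integers,
$$\mathbb P\Big(\max_{|m|\le s}|\xi(m)|>L\Big)\le Cs/L.\tag{3}$$

### A. Queueing model

Slots have unit length. In slot $n$, link $i$ of class $k$ draws arrivals $A_i(n)\ge0$ with finite mean $\lambda_k$, a power $P_i(n)\ge0$, and an angle $\phi_i(n)$. Allowing zero power includes ALOHA. The receiver is at $X_i^{\rm rx}(t)$, at distance $R_k$ from the transmitter in direction $\Theta_i+\phi_i(n)$. The angle $\phi_i(n)$ may be constant.

Each ordered pair $(j,i)$ draws a nonnegative measurable fading process $F_{ji}(t)$, $t\in[n,n+1)$, whose marginal law does not depend on $t$. Given $\Pi$, all these *slot variables* are independent, with laws that depend only on the classes.

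Link $i$ is *active* in slot $n$, written $\mathcal X_i(n)=1$, if $W_i(n)+A_i(n)>0$, where $W_i(n)$ is its workload. Otherwise it is *idle*. For a measurable path loss $l\ge0$, noise $\gamma\ge0$ and $t\in[n,n+1)$, set
$$\mathrm{SINR}_i(t)=\frac{P_i(n)F_{ii}(t)\,l(R_k)}{\gamma+\sum_{j\ne i}\mathcal X_j(n)P_j(n)F_{ji}(t)\,l(|X_j(t)-X_i^{\rm rx}(t)|)},$$
with $0/0=0$. The service and the workload are
$$V_i(n)=\int r_k(\mathrm{SINR}_i(n+t))\,\varpi(dt),\qquad W_i(n+1)=\big(W_i(n)+A_i(n)-V_i(n)\big)^+ .\tag{4}$$
The rate function $r_k\ge0$ is nondecreasing and right-continuous on $[0,\infty]$, and $\varpi$ is a probability measure on $[0,1)$. Lebesgue measure gives the service of [1], and $\varpi=\delta_0$ gives the usual slotted model.

Let $Z_i(n)\ge V_i(n)$ be the service in the absence of interferers. We assume that $Z_i(n)$ has a finite exponential moment. This holds for bounded rates, and for the Shannon rate when $\gamma>0$ and the powers and fades are integrable.

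Unless stated otherwise, the network starts empty in slot $0$. We write $\mathbb P^0$ for the Palm law, under which an independent link $0$ of the class being studied is added at the origin.

## III. Saturation Gives a Sufficient Condition

We will run (4) on subsets of links, start it empty in different slots, and *force* links. Forcing a link in a slot means setting $\mathcal X_i(n)=1$ regardless of its queue. Forcing a link that is already active changes nothing.

**Lemma III.1.** *(i) Workloads and activities increase, and services decrease, if we add links, force more links, start earlier, or raise arrivals or initial workloads.*

*(ii) Fix the starting slot and the forcing, and let finite sets of links increase to the whole network. Then each $V_i(n)$ converges to its value in the whole network, and each $\mathcal X_i(n)$ eventually equals its value there.*

*Proof.* Both parts follow by induction on the slot. In (ii), interference converges by monotone convergence. Services then converge by right-continuity of $r_k$ and dominated convergence. Finally, an increasing limit of workloads is positive only if its terms are eventually positive. ∎

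**Lemma III.2.** *Let $\lambda_k>0$. Let $J$ be an a.s. finite set of pairs $(i,n)$, determined by the trajectories, with each $i$ of class $k$. There are arrivals $A'\ge A$, positive on $J$, such that the law of the modified input is absolutely continuous with respect to the original law.*

*Proof.* Replace each zero arrival on $J$ by an independent sample conditioned to be positive. Given the trajectories, the new law is the old law conditioned on an event of positive probability. ∎

Let $\theta$ advance time by one slot and recenter the plane at link $0$. It preserves $\mathbb P^0$.

**Lemma III.3.** *If $f\in L^1(\mathbb P^0)$ is rotation invariant, its forward and backward averages under $\theta$ converge a.s. to $\mathbb E^0f$.*

*Proof.* Put $\bar f=\mathbb E^0[f\mid\Theta_0,\zeta_0]$. First take any bounded $f$ that depends only on link $0$, the links in $\mathcal E_K(0,0)$, and their slot variables in slots $-K,\dots,K$.

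Condition on the trajectory of link $0$, and let $|m-m'|>2K$. Unless $\Pi$ meets $\mathcal E_K(X_0(m),m)\cap\mathcal E_K(X_0(m'),m')$, the variables $f\circ\theta^m$ and $f\circ\theta^{m'}$ agree with functions of independent data. By (2), their conditional covariance is $O(|m-m'|^{-a})$. The averages of $f-\bar f$ therefore tend to zero in $L^1$. By approximation, this holds for every integrable $f$.

By (M1), the averages of $\bar f$ converge to $\mathbb E^0[f\mid\Theta_0]$, which is constant when $f$ is rotation invariant. Birkhoff's theorem gives a.s. convergence. ∎

The *$k$-saturated network* forces all links of class $k$ at all times. The other classes follow their queues. Let $V^{[M]}(n)$ be the service of link $0$, of class $k$, in slot $n$ of this network started in slot $n-M$. This stationary sequence decreases in $M$ to a limit $V^{[\infty]}(n)$. Define
$$\sigma_k=\mathbb E^0V^{[\infty]}(0)=\lim_{M\to\infty}\mathbb E^0V^{[M]}(0).\tag{5}$$
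The number $\sigma_k$ does not depend on the arrivals of class $k$.

In the $k$-saturated network started in slot $0$, the service in slot $n\ge M$ lies between $V^{[\infty]}(n)$ and $V^{[M]}(n)$. Its time average is therefore $\sigma_k$ a.s.

**Theorem III.4.** *Under the assumptions of Section II, if $\lambda_k<\sigma_k$, then class $k$ is stable: under $\mathbb P^0$, $W_0(n)$ converges in law to a finite limit.*

*Proof.* Start the real network in slot $-n$. The workload of link $0$ in slot $0$ has the law of $W_0(n)$. By Lemma III.1 it increases with $n$ and is at most
$$\sup_{j\ge0}\sum_{m=-j}^{-1}\big(A_0(m)-V^{[\infty]}(m)\big).$$
This is finite by Lemma III.3. ∎

For any translation-invariant forcing, the Mecke formula [20] gives
$$\mathbb E\,\#\{\text{class-}j\text{ links in }\mathcal E_K(x,n)\text{ idle in slot }m\}=\Lambda_j\pi K^2\,\mathbb P^0(\mathcal X_0(m)=0),\tag{6}$$
where link $0$ has class $j$.

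**Lemma III.5.** *Suppose that the probability that a typical class-$j$ link is idle in slot $n$ tends to zero. Add a link $0$ of any class, forced or not. Then $\lim_n\mathbb E^0V_0(n)$ is unchanged when all class-$j$ links of $\Pi$ are forced.*

*Proof.* Both limits exist by monotonicity, and forcing can only lower the limit. For the converse, fix $M$ and $K$. By (6), with probability tending to one, all class-$j$ links of $\Pi$ in $\mathcal E_K(X_0(n),n)$ are active in slots $n-M,\dots,n$, even without link $0$.

On this event, $V_0(n)$ is at most the service in the forced network restricted to $\mathcal E_K(X_0(n),n)$ and started in slot $n-M$. Off this event, it is at most $Z_0(n)$. Take expectations and let $n$, then $K$, then $M$ tend to infinity. ∎

## IV. A Self-Sustaining Droplet Jams the Network

In Sections IV and V we fix a class $k$ with $\lambda_k>\sigma_k$ and drop the subscript. We first treat a single queue, which can affect its own service through the other classes. Let $\mathcal N_*$ be the network in which all class-$k$ links except link $0$ are forced.

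**Lemma IV.1.** *In $\mathcal N_*$, $\mathbb E^0V_0(n)\to\sigma$.*

*Proof.* In the saturated network, $W_0(n)\to\infty$ a.s. So for some $n_0$, with positive probability, $W_0(n)>0$ for all $n\ge n_0$. Raising $A_0$ preserves this event.

Use Lemma III.2 to make $A_0(n)$ positive for $0\le n<n_0$. On the event above, forcing link $0$ is then redundant. Hence, with positive probability, link $0$ is never idle in $\mathcal N_*$.

By Lemma III.3, there is a.s. a slot $n\ge0$ such that this happens for $\mathcal N_*$ restarted in slot $n$. By Lemma III.1, link $0$ is eventually always active. Thus, for each $M$, eventually $V^{[\infty]}(n)\le V_0(n)\le V^{[M]}(n)$. The bound $V_0(n)\le Z_0(n)$ gives uniform integrability, and (5) completes the proof. ∎

We now fix constants. Put $\varepsilon=(\lambda-\sigma)/10$, and choose $b>0$ with $\mathbb E(Z_0(0)-b)^+\le\varepsilon$. Let $\kappa\le\min(\varepsilon/b,1/2)$ be a power of $1/2$, and put $\alpha=a/40$.

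Let $V^{\rm loc}(n)$ be the service of link $0$ in slot $n$ of $\mathcal N_*$, restricted to $\mathcal E_{K_0}(X_0(n),n)$ and started in slot $n-M_0$. By Lemmas IV.1 and III.1, we can fix $M_0$ and $K_0$ so that
$$\mathbb E^0V^{\rm loc}(0)\le\sigma+\varepsilon .$$
Let $g(\omega,n)$ be the mean of $V^{\rm loc}(n)$ when the added link has trajectory $\omega$.

Next we interpolate between the saturated and the real network. Give each class-$k$ link a *label* in $[0,1)$, regarded as part of its trajectory. If $v>0$, the label is $\Theta_i/2\pi$. If $v=0$, it is an independent uniform variable.

**Definition IV.2.** For a Borel set $U\subset[0,1)$, the network $\mathcal N_U$ forces the class-$k$ links whose labels are outside $U$. The set $U$ *jams* if $\mathbb P^0(\mathcal X_0(n)=0)\to0$ in $\mathcal N_U$.

Our aim is to show that $[0,1)$ jams.

**Definition IV.3.** A *droplet* is a sequence of closed discs, either $D_n=B(0,\sqrt n)$ or $D_n=B(cn,\rho n)$ with $c\in\mathbb R^2$ and $\rho>0$. A class-$k$ trajectory $\omega$ is *certified* in slot $n$ if there is a positive integer $s\in[n^\alpha,n/2]$ such that

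- **(C1)** $\omega(m)\notin D_m$ for at most $\kappa s$ slots $m\in[n-s,n)$;
- **(C2)** $\sum_{m=n-s}^{n-1}g(\omega,m)\le(\sigma+2\varepsilon)s$.

We then call $[n-s,n)$ a *certifying window*.

Certification depends only on the link's own trajectory. Condition (C2) is rarely an obstacle. By Lemma III.3, for fixed $M$ and $K$, uniformly in $x$,
$$\nu\big\{\omega\in\mathcal E_K(x,n)\text{ of class }k:\text{ (C2) fails at some }n'\in[n-M,n]\text{ for some }s\ge (n')^\alpha\big\}\to0.\tag{7}$$

Given $U$, a droplet, $M\ge M_0$ and $K\ge K_0$, define the *local network* $\mathcal L(x,n)$ as follows. It consists of the links of $\Pi$ in $\mathcal E_K(x,n)$ and starts empty in slot $n-M$. A class-$k$ link is forced in slot $m$ if its label is outside $U$ or it is certified in slot $m$.

The local network is *full* if all class-$k$ links in $\mathcal E_{K_0}(x,n)$ are active in slots $n-M_0,\dots,n$. The droplet *sustains* $U$ if, for some $M$ and $K$,
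$$\mathbb P(\mathcal L(x,n)\text{ is full})\ge1-\kappa\quad\text{for all large }n\text{ and all }x\in D_n.\tag{8}$$

**Lemma IV.4.** *Suppose that $U'$ jams. For all large enough $M$ and $K$, the local network that forces only the labels outside $U'$ is full with probability at least $1-\kappa/2$.*

*Proof.* This probability does not depend on $(x,n)$, and it increases with $M$ and $K$. For $K=\infty$ it tends to one as $M\to\infty$, by (6). Now apply Lemma III.1(ii). ∎

We will use the following inequality, which comes from Wu's modified logarithmic Sobolev inequality by Herbst's argument.

**Lemma IV.5** ([18])**.** *Let $G$ be a bounded function of a Poisson process $\Pi$ with intensity $\nu$. Suppose that $0\le G(\Pi)-G(\Pi+\delta_\omega)\le h(\omega)$ for a deterministic function $h$. Then, for $x>0$,*
$$\mathbb P(G-\mathbb EG\ge x)\le\exp\Big(-x^2\Big/2\!\int h^2d\nu\Big).$$

We now present the main result of this section.

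**Proposition IV.6.** *If some droplet sustains $U$, then $U$ jams.*

*Proof.* **Step 1: mean service in a certifying window.** Fix a trajectory $\omega$ with certifying window $I=[n-s,n)$, where $n$ is large. Let $\hat V(m)$ be the service in slot $m$ of an unforced link with trajectory $\omega$ that is added to $\mathcal L(\omega(m),m)$.

If $\mathcal L(\omega(m),m)$ is full, Lemma III.1 gives $\hat V(m)\le V^{\rm loc}(m)$. So when $\omega(m)\in D_m$, (8) gives
$$\mathbb E[\hat V(m)\wedge b]\le g(\omega,m)+\kappa b .$$
In the other slots we use the bound $b$. By (C1) and (C2),
$$\sum_{m\in I}\mathbb E[\hat V(m)\wedge b]\le(\sigma+4\varepsilon)s .$$

**Step 2: concentration.** Let $G=\mathbb E[\sum_{m\in I}\hat V(m)\wedge b\mid\Pi]$. Adding a trajectory $\omega'$ does not alter the forcing of other links. It can therefore only lower $G$, and by at most
$$h(\omega')=b\,\#\{m\in I:|\omega'(m)-\omega(m)|\le K\}.$$
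By (2), $\int h^2d\nu\le Cs^{2-a}$. Lemma IV.5 gives $G\le(\sigma+5\varepsilon)s$ except with probability $\exp(-s^a/C)$.

Given $\Pi$, $\hat V(m)$ depends only on the slot variables of slots $m-M,\dots,m$. Apply Hoeffding's inequality to each residue class modulo $M+1$. This gives $\sum_I\hat V(m)\wedge b\le G+\varepsilon s$ except with probability $Ce^{-s/C}$.

Chernoff bounds for the added link give $\sum_I(Z(m)-b)^+\le2\varepsilon s$ and $\sum_IA(m)\ge(\sigma+9\varepsilon)s$, with errors of the same form. Since $\hat V\le\hat V\wedge b+(Z-b)^+$, we obtain, uniformly in $\omega$,
$$\mathbb P\Big(\sum_{m\in I}\big(A(m)-\hat V(m)\big)\le0\Big)\le C\exp(-s^a/C).\tag{9}$$

**Step 3: an everlasting droplet.** For a link $i$ of $\Pi$, define $\hat V_i$ in the same way, using the remaining links and the actual slot variables. Call a certifying window $I$ of $i$ *bad* if $\sum_I(A_i-\hat V_i)\le0$.

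A trajectory certified in slot $n$ lies in $D_m$ at some time $m<n$. Such trajectories have $\nu$-measure at most $Cn^3$. By the Mecke formula and (9), the expected number of bad windows with $n\ge n_0$ is at most
$$\sum_{n\ge n_0}Cn^4\exp(-n^{a\alpha}/C).$$
Fix $n_0\ge2M$ so large that, with probability at least $1/2$, there is no such window.

Apply Lemma III.2 to the finitely many pairs $(i,n)$ such that $n<n_0$ and $i$ is certified in slot $n$. Run $\mathcal N_U$ with the arrivals $A'$, and mark its variables with primes. Suppose the original input has no bad window with $n\ge n_0$. We claim that, for every $n$, each link certified in slot $n$ is active in that slot.

For $n<n_0$ this holds by construction. Let $n\ge n_0$, assume the claim for all earlier slots, and let $I$ certify $i$ in slot $n$. Forcing the certified links in the earlier slots changes nothing. Every $m\in I$ satisfies $m-M\ge0$, so Lemma III.1 gives $V_i'(m)\le\hat V_i(m)$. Therefore
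$$W_i'(n)\ge\sum_{m\in I}\big(A_i'(m)-V_i'(m)\big)\ge\sum_{m\in I}\big(A_i(m)-\hat V_i(m)\big)>0,$$
which proves the claim.

Let $\mathcal H$ be the event that, in $\mathcal N_U$, links are active whenever they are certified. By absolute continuity, $\mathbb P(\mathcal H)>0$ under the original law.

**Step 4: droplets are everywhere.** Let $\mathcal H_z$ be the same event for the droplet translated by $z\in\mathbb Z^2$. The input is mixing under translations, since the data of links that start in disjoint regions are independent. Hence
$$\delta(L):=\mathbb P(\text{no }\mathcal H_z\text{ with }|z|\le L\text{ occurs})\to0\quad\text{as }L\to\infty .$$

A class-$k$ link within a fixed distance of the center of a droplet at time $n$ is certified with probability tending to one. To see this, take $s=\lceil n^\alpha\rceil$. By (3), with probability tending to one, the link moves at most $s^2=o(\sqrt n)$ during the window. The center moves $O(s)$ and the radius is at least $\sqrt n/C$. So (C1) holds, and (7) gives (C2).

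Let $N_n$ count the idle class-$k$ links in $B(0,1)$ at time $n$. Let $z_n$ be a lattice point nearest to $-cn$, with $c=0$ for the first type of droplet. If $\mathcal H_z$ occurs for some $z$ with $|z-z_n|\le L$, then each link counted by $N_n$ is uncertified for that droplet and lies within $L+2$ of its center.

A union bound over these $z$ gives $\limsup_n\mathbb P(N_n\ge1)\le\delta(L)$ for every $L$. As $N_n$ is bounded by a Poisson variable of fixed mean, $\mathbb EN_n\to0$. By (6), $U$ jams. ∎

## V. Motion Sustains Droplets

A droplet need not certify most of the links near its edge. Under the random direction model, about half of them have just come from outside. We show that it always certifies a fixed fraction of the unforced links, and we handle the rest by induction. Put $\beta=\kappa/16$, and write $|U|$ for Lebesgue measure.

### A. Motion with drift

**Lemma V.1.** *Let $v>0$ and $|U|>0$. If every set of measure at most $(1-\beta)|U|$ jams, then some droplet sustains $U$.*

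*Proof.* Identify labels with velocities $w$ on the circle of radius $v$. The centerpoint theorem [19] states that every finite Borel measure on the plane admits a point $c$ such that each closed half-plane containing $c$ has at least a third of the mass. Apply it to the measure on $U$. Necessarily $|c|\le v$.

Lines have measure zero. By continuity and compactness, there is $\rho>0$ such that, for every unit vector $\mathbf e$,
$$|\{w\in U:\mathbf e\cdot(w-c)\ge3\rho\}|\ge|U|/4 .$$
In particular $3\rho\le2v$. Take $D_n=B(cn,\rho n)$.

Choose finitely many unit vectors $\mathbf e_j$ such that every unit vector is within $\rho/(2v)$ of one of them. The sets
$$U_j=\{w\in U:\mathbf e_j\cdot(w-c)<3\rho\}$$
have measure at most $3|U|/4$, so they jam. Choose $M$ and $K$ so that Lemma IV.4 holds for all of them.

Let $x\in D_n$. Write $y=(x-cn)/n=|y|\mathbf e$, and pick $\mathbf e_j$ within $\rho/(2v)$ of $\mathbf e$. Every $w\in U\setminus U_j$ satisfies $\mathbf e\cdot(w-c)\ge2\rho$ and $|w-c|\le2v$. With $t_0=\rho^2/(4v^2)\le1/9$, we claim that
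$$|y-t(w-c)|\le\rho(1-3t/2),\qquad0\le t\le t_0.\tag{10}$$
For $y=\rho\mathbf e$, the square of the left side is at most $\rho^2-4\rho^2t+4v^2t^2\le\rho^2(1-3t)$. For $y=0$, the left side is at most $\rho/3$. Convexity gives the remaining cases.

Consider a link in $\mathcal E_K(x,n)$ with such a velocity. By (M1), $\zeta(-m)/m\to0$ a.s. At integer times $m=n(1-t)$, $0\le t\le t_0$, its position relative to the center $cm$ is therefore
$$n\big(y-t(w-c)\big)+o(n)$$
in probability, uniformly in $t$ and $x$. The radius at that time is $\rho n(1-t)$. By (10), with probability tending to one, the link is inside the droplet whenever $\kappa t_0/4\le t\le t_0$.

Thus (C1) holds with $s=\lfloor t_0n/2\rfloor$ in each of the slots $n-M,\dots,n$. Together with (7), this shows that $\mathcal L(x,n)$ forces every class-$k$ link with label outside $U_j$, with probability tending to one uniformly in $x\in D_n$. Lemmas III.1 and IV.4 now give (8). ∎

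### B. Motion without drift

When $v=0$, we need links that have spent most of a long window on one side of a given line. Symmetry and the escape condition are enough to provide them.

Let $s_0$ and $s_1$ be the largest powers of two not exceeding $n^{a/30}$ and $n^{1/10}$, respectively. For a unit vector $\mathbf e$, put $Y(t)=\mathbf e\cdot\zeta(t)$, $t\in\mathbb Z$. Call $t$ *high at scale $s$* if fewer than $\kappa s/2$ integers $t'\in[t-s,t)$ satisfy $Y(t')>Y(t)$. Call $t$ *high* if this holds for some power of two $s\in[s_0,s_1]$.

**Lemma V.2.** *The probability $p_n=\mathbb P(0\text{ is high})$ does not depend on $\mathbf e$, and $\liminf_np_n\ge\beta$.*

*Proof.* The first statement is isotropy. By the maximal ergodic inequality, with probability at least $1-8p_n/\kappa$, every interval $[0,N)$ contains at most $\kappa N/8$ high times. Work on this event.

Let $Q(s)$ be the $(\kappa s/4)$-th largest of $Y(0),\dots,Y(s-1)$. For a power of two $s\in[s_0,s_1)$, select $\kappa s/2$ times in $[0,2s)$ that carry the largest values of $Y$. Each selected time in $[s,2s)$ is high at scale $s$, so there are at most $\kappa s/4$ of these. At least $\kappa s/4$ selected times therefore lie in $[0,s)$, which gives $Q(2s)\le Q(s)$. Iterating,
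$$Q(s_1)\le Q(s_0)\le m_*:=\max_{0\le t<s_0}|Y(t)| .$$

The same argument applies to $-Y$, which has the same law. So, with probability at least $1-16p_n/\kappa$, at least half of the times in $[0,s_1)$ satisfy $|Y(t)|\le m_*$.

By (3), $m_*\le s_0^2$ except with probability $C/s_0$. By (1) and Markov's inequality, the event just described thus has probability at most $C/s_0+Cs_0^2s_1^{-a}$, which tends to zero. Hence $\liminf p_n\ge\kappa/16$. ∎

**Lemma V.3.** *The conclusion of Lemma V.1 also holds when $v=0$.*

*Proof.* Put $u=|U|$ and $D_n=B(0,\sqrt n)$. Choose $M$ and $K$ from Lemma IV.4 for a set of measure $(1-\beta)u$.

Take any sequence of pairs $(x,n)$ with $n\to\infty$ and $x\in D_n$, and write $x=|x|\mathbf e$. Describe a class-$k$ link of $\mathcal L(x,n)$ by the pair $(y,\zeta)$ for which its position at time $n+t$ is $x+y+\zeta(t)$. These pairs form a Poisson process with the fixed finite intensity
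$$\mathfrak m=\Lambda\mathbf 1_{|y|\le K}\,dy\,\mathbb P(d\zeta).$$
Let $\chi_n(y,\zeta)$ indicate that, in each of the slots $n-M,\dots,n$, (C1) holds for some allowed window length.

*High times give (C1).* Fix an integer $t$. We claim that, uniformly in $y$,
$$\mathbb P\big(t\text{ is high and }\chi_n(y,\zeta)=0\big)\to0.\tag{11}$$
With probability tending to one, the following all hold:

- $|Y(t)|\le\log n$;
- $|\zeta(t')|\le n^{1/5}$ for all integers $|t'|\le2s_1$, by (3);
- for each power of two $s\in[s_0,s_1]$, at most $\kappa s/4$ integers $t'\in[-2s,0]$ have $|Y(t')|\le\log n$. By (1), this fails with probability at most $\sum_sCs^{-a}\log n\to0$.

Suppose also that $t$ is high at scale $s$. Consider the window of length $s$ preceding any of the slots $n-M,\dots,n$. This length is allowed for large $n$. All but $3\kappa s/4+O(1)$ of its slots $n+t'$ satisfy both $Y(t')\le Y(t)$ and $|Y(t')|>\log n$, and hence $Y(t')<-\log n$. If $|x|\ge\sqrt n/2$, then in these slots
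$$|x+y+\zeta(t')|\le K+|x|+Y(t')+\frac{|\zeta(t')|^2}{2|x|}\le K+\sqrt n-\log n+1\le\sqrt{n+t'} .$$
If $|x|<\sqrt n/2$, the link is inside the droplet throughout the window. This proves (11).

*These links dominate an independent thinning in the limit.* Let $f(y,\zeta)\ge0$ be bounded. Let $f_L$ be its average over the time shifts of $\zeta$ by $0,-1,\dots,-(L-1)$. Average (11) over $0\le t<L$ and use stationarity to get
$$\int f\chi_n\,d\mathfrak m\ge\int f_L\mathbf 1\{0\text{ is high}\}\,d\mathfrak m-o(1).$$
By ergodicity, $f_L\to\mathbb Ef(y,\cdot)$ in $L^1(\mathfrak m)$. Let $n\to\infty$ and then $L\to\infty$. Lemma V.2 gives
$$\liminf_n\int f\chi_n\,d\mathfrak m\ge\beta\int f\,d\mathfrak m .$$
So every weak-$*$ limit point of $\chi_n$ in $L^\infty(\mathfrak m)$ is at least $\beta$ almost everywhere.

*Conclusion.* For a function $0\le\varphi\le1$, let $\Psi(\varphi)$ be the probability that the local network is full when each class-$k$ link is instead forced throughout, independently, with probability $\varphi(y,\zeta)$. The functional $\Psi$ does not depend on $(x,n)$, and it is increasing.

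It is also sequentially weak-$*$ continuous. Indeed, given the number of class-$k$ links, it is a finite sum of integrals of fixed bounded functions against tensor products of $\varphi$ and $1-\varphi$. Tensor products preserve bounded weak-$*$ convergence, and dominated convergence handles the sum over the number of links.

Labels are independent of paths, so (7) gives
$$\mathbb P(\mathcal L(x,n)\text{ is full})\ge\Psi(1-u+u\chi_n)-o(1).$$
By weak-$*$ compactness, the lower limit of the right side is at least $\Psi(1-(1-\beta)u)\ge1-\kappa/2$. The sequence $(x,n)$ was arbitrary, so (8) holds. ∎

### C. The stability threshold

We can now prove the main theorem.

**Theorem V.4.** *Under the assumptions of Section II, suppose that $\lambda_k>\sigma_k$. In the network started empty, almost surely every link $i$ of class $k$ satisfies*
$$\lim_{n\to\infty}\frac{W_i(n)}n=\lambda_k-\sigma_k .$$
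*From any other initial state, these queues grow at least as fast.*

*Proof.* Put $u_0=\kappa/(\Lambda\pi K_0^2)$. If $|U|\le u_0$, then with probability at least $1-\kappa$ no class-$k$ link in $\mathcal E_{K_0}(x,n)$ has its label in $U$. Every droplet then sustains $U$, and $U$ jams by Proposition IV.6.

By Lemmas V.1 and V.3, Proposition IV.6 and induction on $N$, every set of measure at most $u_0(1-\beta)^{-N}$ jams. After finitely many steps we reach $[0,1)$, which corresponds to the real network.

Lemmas III.5 and IV.1 now give $\mathbb E^0V_0(n)\to\sigma$ in the real network. Let $V^{(M)}(n)$ be the service of link $0$ in the real network started in slot $n-M$. This sequence is stationary, with mean $\mathbb E^0V_0(M)$. For $n\ge M$,
$$V^{[\infty]}(n)\le V_0(n)\le V^{(M)}(n).$$
By Lemma III.3, the time average of $V_0$ is $\sigma$ a.s. Recursion (4) gives $W_0(n)/n\to\lambda-\sigma$. The Mecke formula transfers this to all class-$k$ links, and Lemma III.1 gives the last statement. ∎

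Let $\mu_k$ be the mean service of class $k$ when every link of every class is active. It is a spatial average over Poisson processes and does not depend on the motions.

**Corollary V.4.1.** *With one class, the network started empty is stable if $\lambda<\mu$, and every queue grows at rate $\lambda-\mu$ if $\lambda>\mu$. This holds for every motion satisfying (M1) and (M2), including random direction, random waypoint and Brownian motion at every finite non-zero speed.*

*Proof.* With one class, $\sigma=\mu$. ∎

For a set $S$ of classes and $k\in S$, define $\sigma_k(S)$ as in (5), with all classes in $S$ forced. Start with the set $S$ of all classes, and repeatedly remove a class with $\lambda_k<\sigma_k(S)$. Let $S_*$ be the set that remains when no removal is possible.

**Corollary V.4.2.** *In the network started empty, all classes outside $S_*$ are stable. If $\lambda_k\ne\sigma_k(S_*)$ for all $k\in S_*$, then every queue of each class $k\in S_*$ grows at rate $\lambda_k-\sigma_k(S_*)>0$. In particular, if $\lambda_k>\mu_k$ for all $k$, every queue grows, at rate $\lambda_k-\mu_k$ in class $k$.*

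*Proof.* A removed class has $\lambda_k<\sigma_k(S)\le\sigma_k$, so it is stable.

For the rest, we show by downward induction on $S\subset S_*$ that $\sigma_k(S)=\sigma_k(S_*)$ for all $k\in S$. A forced class is the same as a class whose arrivals are always positive, so Theorem V.4 applies when $S$ is forced. Take $j\in S_*\setminus S$. Its threshold in that network is $\sigma_j(S\cup\{j\})=\sigma_j(S_*)<\lambda_j$, so its idle probability tends to zero. Lemma III.5 gives $\sigma_k(S)=\sigma_k(S\cup\{j\})$, which completes the induction.

Taking $S=\{k\}$ gives $\sigma_k=\sigma_k(S_*)$, and Theorem V.4 applies. ∎

**Discussion:** The induction describes a hierarchy of congested regions. At the edge of a large droplet, a fraction of the links carry long backlogs from its interior. On shorter time scales these links act as permanent interferers, which lets smaller droplets grow among the remaining links. The smaller droplets rely on still smaller ones in the same way.

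Each level waits for a rare burst of arrivals, so the proof gives no practical bound on the time to congestion. Also, with several classes, $\sigma_k$ depends on the queues of the other classes, and we do not have a general closed form for it.

## VI. The Infinite Mobility Setting

We now show that the threshold is not a consequence of monotonicity alone. Consider one class with unit power, Bernoulli arrivals, $\gamma=0$, Rayleigh fading, $\varpi=\delta_0$ and $r(x)=\mathbf 1\{x\ge T\}$, where $T>0$. Let $l$ have bounded support, with $l(R)>0$.

If the other links are active independently with probability $p$, a transmission succeeds with probability $e^{-\Gamma p}$, where
$$\Gamma=\Lambda\int_{\mathbb R^2}\frac{T\,l(|x|)}{l(R)+T\,l(|x|)}\,dx .$$
Thus $\mu=e^{-\Gamma}$. Take a motion $\xi$ satisfying (M1) and (M2), with $\xi(m)\ne0$ a.s. for every $m\ge1$. Let $p_q(n)$ be the probability that link $0$ is active in slot $n$ when the motion is $q\xi$.

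**Proposition VI.1.** *In this example, let $\Gamma>1$ and $e^{-\Gamma}<\lambda\le1/(e\Gamma)$. Then*
$$\lim_{n\to\infty}p_q(n)=1\quad\text{for every }q>0,\qquad\text{but}\qquad\sup_n\lim_{q\to\infty}p_q(n)\le1/\Gamma .$$
*The queue obtained in the limit $q\to\infty$ is stable.*

*Proof.* See the appendix. ∎

Started empty, the infinite mobility model therefore carries $e^{\Gamma-1}/\Gamma$ times the threshold that holds at every finite speed. This factor is unbounded in the density. Since $p_q(n)$ increases with $n$, the time at which it first exceeds any fixed level in $(1/\Gamma,1)$ tends to infinity with the speed. A simulation of fixed length can thus show a fast network that looks stable although it is not.

## VII. Conclusion

For Poisson networks with slot-independent arrivals and fading, and motions satisfying (M1) and (M2), we have shown that the stability threshold of each class is its saturated service rate. This establishes the homogeneous threshold conjectured in [1], and determines the heterogeneous stability region up to its boundary in terms of the rates $\sigma_k$. In the example of Section VI, the additional capacity seen at infinite mobility is only metastable at finite speed. The behaviour at $\lambda_k=\sigma_k$ and the order of the time to congestion remain open.

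## References

[1] N. S. Ramesan and F. Baccelli, "How wireless queues benefit from motion: an analysis of the continuum between zero and infinite mobility," arXiv:2010.11749.

[2] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[3] W. Szpankowski, "Stability conditions for some distributed systems: buffered random access systems," *Adv. Appl. Probab.*, vol. 26, 1994.

[4] S. Borst, M. Jonckheere and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," *Discrete Event Dyn. Syst.*, vol. 18, 2008.

[5] F. Baccelli and S. Foss, "On the saturation rule for the stability of queues," *J. Appl. Probab.*, vol. 32, 1995.

[6] K. Stamatiou and M. Haenggi, "Random-access Poisson networks: stability and delay," *IEEE Commun. Lett.*, vol. 14, 2010.

[7] P. S. Dester, P. Cardieri and J. M. C. Brito, "On the stability of a N-class Aloha network," arXiv:1711.07116.

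[8] Y. Zhong, M. Haenggi, T. Q. S. Quek and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, 2016.

[9] A. Sankararaman, F. Baccelli and S. Foss, "Interference queueing networks on grids," arXiv:1710.09797.

[10] F. Baccelli, K. Feng and S. Foss, "Poisson hail on a wireless ground," arXiv:2501.10712.

[11] C. Bordenave, D. McDonald and A. Proutiere, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023.

[12] A. AlAmmouri, J. G. Andrews and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683.

[13] F. Baccelli, A. Rybko, S. Shlosman and A. Vladimirov, "Metastability of queuing networks with mobile servers," arXiv:1704.02521.

[14] A. C. D. van Enter, "Proof of Straley's argument for bootstrap percolation," *J. Stat. Phys.*, vol. 48, 1987.

[15] R. H. Schonmann, "On the behavior of some cellular automata related to bootstrap percolation," *Ann. Probab.*, vol. 20, 1992.

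[16] H. Kesten and V. Sidoravicius, "The spread of a rumor or infection in a moving population," *Ann. Probab.*, vol. 33, 2005.

[17] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[18] L. Wu, "A new modified logarithmic Sobolev inequality for Poisson point processes and several applications," *Probab. Theory Related Fields*, vol. 118, 2000.

[19] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, 1946.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## Appendix: Proof of Proposition VI.1

The first limit follows from Corollary V.4.1. For the second, fix $n$, and let $K$ exceed $R$ plus the radius of the support of $l$.

The activity of a link depends on its arrivals and its earlier services. Its service in slot $m$ involves only the other links in $\mathcal E_K(X_i(m),m)$. We therefore explore the network by *queries* $(i,m)$ that reveal these links. Begin with $(0,m)$ for $0\le m<n$. Each link $j$ revealed in slot $m$ generates the queries $(j,m')$ for $0\le m'<m$.

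Compare this exploration with the tree in which every query returns a fresh Poisson process on the queried set. The tree is a.s. finite, and the law of its shape does not depend on $q$. By isotropy, for each $m\ne0$,
$$\sup_y\mathbb P(|q\xi(m)-y|\le2K)\to0\quad\text{as }q\to\infty .$$
This has two consequences. First, sets queried in different slots overlap in $\nu$-measure $o(1)$.

Second, let $(i,m)$ be a query, and let $j$ be a member of the tree other than $i$ and the links returned by that query. Following the tree path from $i$ to $j$ shows that $X_j(m)-X_i(m)$ has, as an independent summand, the displacement of one link over at least one slot. So $|X_j(m)-X_i(m)|>2K$ with probability tending to one. On this event no link is met twice, and sets queried in the same slot are disjoint.

A Poisson process is independent on disjoint sets. The exploration and the tree can therefore be coupled to agree with probability tending to one. Hence $p_q(n)\to p(n)$, the activity probability in the tree.

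In the tree, the services of a link are independent Bernoulli variables with means $e^{-\Gamma p(m)}$, and they are independent of its arrivals. Suppose that $p(m)\le1/\Gamma$ for all $m<n$. Up to slot $n$, the queue is then dominated by a stationary Bernoulli queue with service probability $1/e>\lambda$. By rate balance, that queue is active with probability $e\lambda\le1/\Gamma$.

By induction, $p(n)\le1/\Gamma$ for all $n$. The same domination shows that the limiting queue is stable. ∎
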